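# DECODING THE CONSTRAINT AVERAGING GAP: ONE AVERAGED DARCY STATE DETERMINES THE DATA DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator trained by next-state regression predicts an average of feasible physical states, and this average usually violates the physics. Physics-Aligned Finite Maps (PAFM) names the violation the constraint averaging gap and trains a second network to remove it. We ask how much of the averaged distribution can be read from the gap. For Darcy flow, under a necessary condition on constant shifts of the log-permeability, all of it can. As the grid is refined, the first ideal prediction, made from one white-noise input, determines the entire data law, which may be non-Gaussian and infinite-dimensional. The prior noise causes this: it makes every continuous statistic on a compact data class approximately a *linear* function of the completed pressure. Consequently, on any fixed time grid with at least two steps, a recovery map that uses no training data makes the sampler converge to the data law. Exact removal of the gap instead collapses Gaussian data to its mean. For a Brownian prior in the continuum, we prove exact identifiability.

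## 1 INTRODUCTION

PAFM (Anonymous, 2026) moves the free variables of a physical field along a heat bridge from noise to data. It completes each intermediate state by solving the governing equation, and regresses each completed state on its predecessor. Its analysis identifies two costs of regression. The conditional mean loses variance, and under a nonlinear constraint it is infeasible. Transition recovery distillation (TRD) addresses the second cost by learning to recompute the dependent variables.

The two costs have a common source, so the infeasibility carries some information about the lost variability. A Taylor expansion shows that it contains certain contractions of the covariance. This suggests a question: *does the gap determine the distribution that was averaged?*

There are reasons to expect a negative answer. The observation is the first moment of one solution with one forcing, while the unknown is a measure on a function space. In a layered medium, the mean pressure depends only on one-point marginals. A PAFM teacher, however, solves the equation after adding noise to the coefficient, and at the first transition that noise is known. We show that this changes the answer.

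We make three contributions. **(I)** We prove that linear functions of the completed pressure approximate arbitrary statistics of the data. The mean pressure therefore asymptotically determines the data law. **(II)** We construct a recovery map that decodes the gap and gives a consistent sampler at a fixed step budget, in a limit where ideal TRD collapses. **(III)** We prove exact uniqueness in the continuum, and give counterexamples when the noise, the global coupling, or the condition on constant shifts is removed.

## 2 RELATED WORK

**Residuals of conditional means.** The mismatch between the residual of a mean and the mean of the residuals is known as the Jensen gap in physics-informed diffusion (Bastek et al., 2025; Zhang et al., 2026; Bien et al., 2026). These works and PAFM treat it as an error. In hydrology, the corresponding term is the residual flux of Neuman & Orr (1993). We study the inverse problem that this term defines. The need to adapt noise schedules to resolution, which underlies our collapse statement, is known from image diffusion (Hoogeboom et al., 2023).

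**Recovering the law of a coefficient.** The closest work is Cârstea (2026). There, the averaged Schrödinger Green's operator determines the pointwise mean and variance of the potential. It also determines the law in a nondegenerate finite-dimensional model. For a conductivity $\gamma$, the recovered quantities include $\mathbb E\gamma^{-1}$ and a weighted covariance of logarithmic gradients. These results use mean responses to all sources. Caro et al. (2018) recover infinite-dimensional laws of potentials, using scattering correlations of every order. We recover infinite-dimensional laws from one source and the first moment. Our additional ingredient is the known rough background supplied by the teacher.

**Linear readouts and roughness.** A feature map with dense linear span has an injective mean embedding, a principle familiar from kernel methods (Sriperumbudur et al., 2010). Savinson et al. (2025) prove universality for physical systems containing many copies of the input with trainable scalings and biases. Our medium is uncontrolled and contains one copy. Our continuum proof adapts the idea of true roughness (Friz & Shekhar, 2013), by which the coefficient of a rough signal is uniquely determined.

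## 3 METHOD

### 3.1 Overview

We study PAFM with ideal components. Its transition network, BASE, returns the conditional mean, and TRD performs exact completion. The time grid $0=t_0<\dots<t_N=1$, with $N\ge2$, is fixed while the spatial resolution $n$ grows. Throughout, $\|\cdot\|$ is the supremum norm, and $W_1$ is the associated Wasserstein distance.

### 3.2 The completed Darcy teacher

Let $\Omega=[0,1]^2$. The forcing $f$ is bounded, has mean zero, and satisfies
$$f=0\ \text{ on }\ \Omega_0=(\tfrac14,\tfrac34)\times(0,1),\qquad F:=\int_{x_1<1/4}f\ne0 .$$
The corner source and sink of the PAFM benchmark have these properties.

Divide $\Omega$ into $n\times n$ cells $v$ with centres $x_v$, and let $f_n(v)$ be the integral of $f$ over $v$. For a log-permeability $a$, let $S_n(a)$ be the mean-zero solution of the no-flux finite-volume scheme
$$\sum_{w\sim v}K_{vw}\,(p(v)-p(w))=f_n(v),\qquad K_{vw}=\frac{2}{e^{-a_v}+e^{-a_w}}. \tag{1}$$
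The completion map is $D(a)=(a,S_n(a))$.

Let $\xi$ have independent standard Gaussian entries, and let $Y\sim\mu$ be an independent data field. With $\Delta$ the Neumann Laplacian and $\kappa>0$, the teacher states are $D(Z_k)$, where
$$Z_k=(1-t_k)\xi+H_kY,\qquad H_k=t_ke^{\kappa(1-t_k)\Delta}. \tag{2}$$
Functions are evaluated at cell centres. We assume $\mu\in\mathcal P$ for a known class of one of two types.

- **(A)** $\mathcal P$ consists of all laws on a compact set $\mathcal Y\subset C(\Omega)$. Put $\varpi(y)=1$.
- **(B)** $\mathcal Y\subset C(\Omega)$ is a finite-dimensional subspace, and $\mathcal P$ consists of its laws with $\int\varpi\,d\mu\le C_0$. Here $\varpi(y)=e^{c\|y\|^2}$ with $c>0$.

Type (B) covers truncated Karhunen–Loève models. In both cases we impose the **level condition**: no two elements of $\mathcal Y$ differ by a nonzero constant.

### 3.3 The first prediction and its gap

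Write $\sigma=1-t_1>0$ and $\bar y=\mathbb EY$. On input $D(\xi)$, BASE returns
$$\bar a=\sigma\xi+H_1\bar y,\qquad \bar p_\mu=\int S_n(\sigma\xi+H_1y)\,\mu(dy). \tag{3}$$
TRD adds the correction $S_n(\bar a)-\bar p_\mu$ to the pressure. We call this field the gap. PAFM's scalar gap is the norm of the corresponding residual. Given $\bar a$, knowing the field is equivalent to knowing $\bar p_\mu$. After TRD, the state depends on $\mu$ only through $\bar y$.

### 3.4 Gap recovery

*Gap recovery* receives the same inputs as TRD, namely $D(\xi)$ and the proposal $(\bar a,\bar p)$. It selects
$$\hat\mu\in\arg\min_{\mu'\in\mathcal P}\|\bar p_{\mu'}-\bar p\|, \tag{4}$$
draws $\hat Y\sim\hat\mu$, and returns $D(\sigma\xi+H_1\hat Y)$. The objective is continuous and $\mathcal P$ is $W_1$-compact, so a measurable selection exists. This map depends on the physics, the bridge and the class. It uses no data and no further evaluation of BASE.

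## 4 RESULTS

### 4.1 White-noise prior

**Theorem 1 (linear readout).** Let $\Psi:\mathcal Y\to\mathbb R$ be continuous in case (A) and polynomial in case (B). For every $\varepsilon>0$ there is $\alpha$ such that the following holds for all large $n$. With probability at least $1-\varepsilon$ over $\xi$, there is $\Lambda\in\mathbb R^{n\times n}$ with $\|\Lambda\|_1\le n^\alpha$ and
$$\big|\langle\Lambda,S_n(\sigma\xi+H_1y)\rangle-\Psi(y)\big|\le\varepsilon\,\varpi(y)\qquad\text{for all }y\in\mathcal Y .$$

The proof has a local and a global part. On a generic patch of bounded size, linear functions of the pressure recover the flux multiplied by any prescribed polynomial in the derivatives of $H_1y$ (Appendix A). Heat smoothing ensures that these derivatives determine $y$. Conservation of total flux then removes the unknown flux factor (Appendix B).

Since linear functions commute with averaging, Theorem 1 applies to the BASE prediction.

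**Corollary 2 (the gap determines the law).** For every $\varepsilon>0$ there is $\alpha$ such that, for all large $n$, with probability at least $1-\varepsilon$,
$$\|\bar p_\mu-\bar p_{\mu'}\|\le n^{-\alpha}\ \Longrightarrow\ W_1(\mu,\mu')<\varepsilon\qquad\text{for all }\mu,\mu'\in\mathcal P .$$

Thus $O(\log n)$ digits per cell suffice at any fixed accuracy. A physical penalty in the training loss also preserves the information. If $x$ minimizes $|x-m|^2+\lambda|R(x)|^2$ for a smooth residual $R$, stationarity recovers the conditional mean as $m=x+\lambda J_R(x)^\top R(x)$.

### 4.2 Sampling at a fixed budget

**Theorem 3 (collapse and recovery).** Fix $\mu\in\mathcal P$, and let $\hat a_n$ be the final log-permeability of the rollout. As $n\to\infty$:

1. If TRD is used at every step and $\bar y\in\operatorname{supp}\mu$, then $\|\hat a_n-\bar y\|\to0$ in probability.
2. If gap recovery replaces the first TRD step, there are couplings with $Y\sim\mu$ under which $\|\hat a_n-Y\|\to0$ in probability.

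Part 1 applies to every Gaussian law in the class. The two samplers use the same BASE maps, and both return exactly feasible states.

### 4.3 Function-space prior

Let $\xi$ now be Lévy's Brownian field, the centred Gaussian field with $\xi(0)=0$ and $\mathbb E|\xi(x)-\xi(x')|^2=|x-x'|$. Let $p_y$ be the mean-zero weak Neumann solution of
$$-\nabla\cdot(e^{\sigma\xi+H_1y}\nabla p_y)=f .$$

**Theorem 4 (exact identifiability).** In case (A), for almost every $\xi$, the map $\mu\mapsto\int p_y|_{\Omega_0}\,\mu(dy)$ is injective on $\mathcal P$.

### 4.4 Ablations

**Proposition 5 (failure without each ingredient).** In each setting below, two distinct data laws give the same first prediction for every $n$ and $\xi$:

1. the level condition is dropped;
2. the completion is affine, or pointwise with finite means;
3. the completion is Darcy with $f=f(x_1)$, and the term $\sigma\xi$ is deleted from $Z_1$.

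*Proof.* For part 1, note that $S_n(a+c)=e^{-c}S_n(a)$. Take two laws of constant fields $c$ with equal $\mathbb Ec$ and $\mathbb Ee^{-t_1c}$. Such a pair exists on any four points.

For the other parts, let $\phi_j=H_1\cos(j\pi x_1)$ for $1\le j\le4$. The ten products $\phi_i\phi_j$ lie in the span of nine cosines, so $\sum T_{ij}\phi_i\phi_j=0$ for some symmetric $T\ne0$. Give the four cosine coefficients of $Y$ the laws $\mathcal N(0,I\pm\delta T)$, with $\delta$ small. Then $H_1Y$ has the same one-point marginals under both laws, which proves part 2.

In part 3, the pressure depends only on $x_1$ and the flux is fixed by $f$. Each pressure difference is therefore a fixed multiple of $e^{-a_v}+e^{-a_w}$, whose mean depends only on these marginals. □

By Corollary 2, restoring the noise separates this Gaussian pair.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** These are results about exact conditional means. We give no rate in $n$, and the exponent $\alpha$ may be large. We do not claim that a trained network on a $64\times64$ grid reaches the required precision, or that (4) can be solved efficiently. We use a conservative finite-volume scheme in place of the benchmark's central differences, and hold $\kappa$ fixed in physical units. The collapse statement concerns a limit and does not contradict PAFM's experiments at fixed resolution.

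**Conclusion.** With a noisy bridge and Darcy completion, the variability that regression removes from the permeability remains encoded in the pressure. In the fine-grid limit, the first correction that TRD is trained to apply contains the whole data distribution.

## A LOCAL READOUTS IN A GENERIC MEDIUM

### A.1 Darcy's equation over a truncated algebra

Fix $q\ge1$. Introduce variables $\theta_\beta$ for $\beta\in\mathbb N_0^2$ with $1\le|\beta|\le q$, and give $\theta_\beta$ weight $|\beta|$. They represent Taylor coefficients of the smooth part of the log-permeability. Set
$$\nu(v)=(v^\beta)_\beta\in\mathbb R^d,\qquad U(v)=\theta\cdot\nu(v).$$

Let $\mathcal R$ be the algebra of real polynomials in $\theta$ modulo monomials of weight greater than $q$. Analytic germs at $0$ define elements of $\mathcal R$ by Taylor expansion. Elements with nonzero constant term are invertible. The dual space $M=\mathcal R^*$ is an $\mathcal R$-module under $(\varphi m)(\varphi')=m(\varphi\varphi')$. Write $\tau m=m(1)$.

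Let $B_\ell=\{-\ell,\dots,\ell\}^2$. For resistivities $r\in(0,\infty)^{B_\ell}$ and $P:B_\ell\to M$, define
$$\mathsf K_{vw}=\frac{2}{r_ve^{-U(v)}+r_we^{-U(w)}}\in\mathcal R,\qquad (\mathsf AP)(v)=\sum_{w\sim v,\ w\in B_\ell}\mathsf K_{vw}(P(v)-P(w)).$$
The map $\mathsf A$ is a bijection from functions modulo constants to functions with sum zero, because its matrix over $\mathcal R$ is invertible at $\theta=0$.

We will show that the scalar field $\tau P$ generically determines an $M$-valued gradient of a solution $P$. We repeatedly use that a matrix rational in $r$ has its maximal rank for almost every $r$.

### A.2 Ladders that reveal sources

A *ladder* is a finite sequence of pairs $(v_j,w_j)_{j\ge1}$ of points with positive even coordinates. With $w_0=0$, we require $v_j$ to lie strictly to the right of $w_{j-1}$, strictly to the left of $w_j$, and strictly above both. Put
$$\zeta_j=\sum_{i\le j}(\nu(v_i)-\nu(w_i)).$$

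**Lemma 6 (interpolating ladder).** There is a ladder such that no nonzero polynomial of degree at most $q$ vanishes at all its $\zeta_j$, $j\ge1$.

*Proof.* Suppose $Q\ne0$ vanishes at these points for a ladder of length $J\ge0$. The vectors $\partial_1\nu(v)$ and $\partial_2\nu(v)$, for $v\in\mathbb R^2$, span $\mathbb R^d$, since a polynomial with zero gradient is constant. So the increment obtained by appending $d$ arbitrary real pairs has surjective derivative somewhere. It follows that $Q(\zeta_{J+d})$ is a nonzero polynomial in the appended coordinates.

The ladder conditions are strict inequalities. By dilating one admissible continuation, we see that admissible continuations contain arbitrarily large cubes of the even lattice. One of them therefore has $Q(\zeta_{J+d})\ne0$. Appending it lowers the dimension of the space of vanishing polynomials. Repeat until that dimension is zero. □

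Fix such a ladder and an even integer $b$ exceeding all its coordinates. Let $\mathcal S$ be the set of *sites* $s\in(2b+2)\mathbb Z^2$ with $s+B_b\subset B_{\ell-1}$.

**Lemma 7 (sources are visible).** The following holds for almost every $r$. Let $g:B_\ell\to M$ be supported on neighbours of sites, with sum zero around each site. If $\tau\mathsf A^{-1}g$ is constant on $B_\ell\setminus\mathcal S$, then $g=0$.

*Proof.* The claim is the injectivity of a rational matrix, so it suffices to find one suitable $r$.

*Construction.* Draw the following segments:

- both axes from $-b$ to $b$;
- the vertical segment through each $w_j$, from height $0$ to height $b$;
- the horizontal segment through each $v_j$, between the verticals through $w_{j-1}$ and $w_j$.

Add the three quarter-turns of this drawing, and place a copy at every site. Set $r=1$ at the sites and the copies of the $w_j$, and $r=1/\eta$ at the copies of the $v_j$. Set $r=\epsilon$ on the other drawn cells, called wires, and $r=1/\epsilon$ elsewhere. Since all coordinates are even, drawn cells are adjacent only along drawn segments.

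*The limit $\epsilon\to0$.* Consider potential differences within a drawing, for sources that sum to zero on each drawing. For real $\theta$, Thomson's principle and polarization show that they converge to those of the ideal circuit, in which wires are contracted and undrawn cells are deleted.

For complex $\theta$ with $|U|\le1/10$ on $B_\ell$, each conductance has real part at least half its value at $\theta=0$. The energy inequality then bounds each transfer resistance by twice the geometric mean of two effective resistances at $\theta=0$. These stay bounded as $\epsilon\to0$. By Vitali's theorem the Taylor coefficients converge, so the limit also holds over $\mathcal R$. Different sites decouple in this limit.

*The limit $\eta\to0$.* At a site $s$, each half-axis is a node joined to $s$ by conductance $2e^{U(s)}$. Consider the first quadrant, and reuse $v_j,w_j$ for their translates. Node $0$ is the north half-axis, and node $j$ is the wire above $w_j$. Node $j$ is joined to the east half-axis by conductance $e^{U(w_j)}$, and to node $j-1$ by conductance $\eta e^{U(v_j)}$.

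Let $V_j$ be the potential of node $j$ relative to the east half-axis. At $\eta=0$ the circuit is a connected tree, so
$$V_0\to m:=\tfrac12e^{-U(s)}\big(g(s+e_2)-g(s+e_1)\big).$$
For $j\ge1$, Kirchhoff's law reads
$$e^{U(w_j)}V_j+\eta e^{U(v_j)}(V_j-V_{j-1})+\eta e^{U(v_{j+1})}(V_j-V_{j+1})=0,$$
without the last term at the last node. Downward induction gives $V_j=\eta\,(e^{U(v_j)-U(w_j)}+O(\eta))V_{j-1}$. Hence
$$\eta^{-j}\tau V_j\to m\big(e^{\theta\cdot L\zeta_j}\big).$$
Here $L$ is the invertible linear map by which the translation acts on differences of $\nu$.

If $m\neq0$, then $\zeta\mapsto m(e^{\theta\cdot L\zeta})$ is a nonzero polynomial of degree at most $q$. By Lemma 6, the limits can all vanish only if $g(s+e_2)=g(s+e_1)$. The same argument applies in the other quadrants, where $L$ also includes a rotation. The four values of $g$ are then equal, and they sum to zero.

The rescaled observations thus converge to an injective map of $g$. Choose $\eta$ small, and then $\epsilon$ small. □

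### A.3 Observability of solutions

**Lemma 8 (local observability).** There is $\ell$ such that, for almost every $r$,
$$\mathsf AP=0\text{ on }B_{\ell-1}\quad\text{and}\quad\tau P=0\text{ on }B_\ell\quad\Longrightarrow\quad P(0)=P(e_1).$$

*Proof.* The number of sites grows quadratically, so we can choose $\ell$ with $|\mathcal S|>8\ell\dim M$. For sum-zero $g$ supported on the $8\ell$ boundary cells, define
$$\mathsf Og=(\tau\mathsf A^{-1}g)|_{B_\ell\setminus\mathcal S}\ \text{ modulo constants},\qquad T_sg=(\mathsf A^{-1}g)(s)-(\mathsf A^{-1}g)(s+e_1).$$
Then $\operatorname{rank}\mathsf O<|\mathcal S|$. Fix $r$ at which Lemma 7 holds and at which $\mathsf O$ and all the pairs $(\mathsf O,T_s)$ have maximal rank.

Take $g\in\ker\mathsf O$ and put $P=\mathsf A^{-1}g$. The rank of $\mathsf O$ is locally constant, so $g$ extends to a smooth family of kernel vectors. Differentiating in $r_s$ gives $(\partial_s\mathsf O)g\in\operatorname{im}\mathsf O$. Explicitly,
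$$(\partial_s\mathsf O)g=-\tau\mathsf A^{-1}g_s\ \text{ on }B_\ell\setminus\mathcal S,\qquad g_s=(\partial_s\mathsf A)P-\mathsf A(m_s\delta_s).$$
Here $m_s\in M$ is arbitrary, since the second term changes $\mathsf A^{-1}g_s$ only at $s$. Choose it so that $g_s(s)=0$, which is possible because $\sum_w\mathsf K_{sw}$ is invertible.

Each $g_s$ is now supported on the neighbours of $s$ and has sum zero. By Lemma 7, the nonzero $g_s$ give linearly independent elements of $\operatorname{im}\mathsf O$. Therefore $g_s=0$ for some site $s$.

At that site put $J_w=\mathsf K_{sw}(P(w)-P(s))$. Since $\partial_s\mathsf K_{sw}=-\frac12e^{-U(s)}\mathsf K_{sw}^2$, the equation $g_s(w)=0$ says that $J_w=2e^{U(s)}m_s$. The four currents are thus equal. They sum to zero, so they vanish, and $T_sg=0$.

A real vector space is not a finite union of proper subspaces. Hence one site $s$ satisfies $\ker\mathsf O\subset\ker T_s$. This is an equality between two maximal ranks, so it holds for almost every $r$.

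It remains to move $s$ to the origin. The substitution
$$\theta_\beta\mapsto\sum_{\gamma\ge\beta}\binom\gamma\beta s^{\gamma-\beta}\theta_\gamma$$
is an automorphism of $\mathcal R$ taking $U(v)$ to $U(s+v)-U(s)$. Its transpose preserves $\tau$, and the common factor $e^{U(s)}$ does not affect the homogeneous equation. The implication therefore holds at the origin of $B_\ell-s$, and hence on $B_{2\ell}$. □

### A.4 From the algebra to the grid

Write $j_xu=(\partial^\beta u(x)/\beta!)_{1\le|\beta|\le q}$. Put $K^0_{vw}=2/(r_v+r_w)$, and let $\mathcal E_B(p)=\sum K^0_{vw}|p(v)-p(w)|^2$, summed over the edges of $B$.

**Lemma 9 (local readout).** Take $\ell$ from Lemma 8. There is a Borel function $\Gamma(r)$, finite almost everywhere, with the following property. For each $n$ and each monomial $\varphi$ of weight at most $q$, there is $\lambda\in\mathbb R^{B_\ell}$ with $\|\lambda\|_1\le\Gamma n^q$ and
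$$\big|\langle\lambda,p\rangle-\varphi(j_xu)\,K^0_{0e_1}(p(0)-p(e_1))\big|\le\frac{\Gamma}{n}\,e^{3\|u\|_{C^{q+1}}}\,\mathcal E_{B_\ell}(p)^{1/2}.$$
This holds for all $u\in C^{q+1}(\Omega)$, all $x$ with $x+B_\ell/n\subset\Omega$, and all $p$ solving the homogeneous scheme on $B_{\ell-1}$ with $a_v=-\log r_v+u(x+v/n)$.

*Proof.* By Lemma 8 there are linear maps $T,T'$, Borel in $r$, such that every $P$ satisfies
$$P(0)-P(e_1)=T(\tau P)+T'(\mathsf AP|_{B_{\ell-1}}). \tag{5}$$
Define $m\in M$ on monomials by $m(\varphi)=n^{-\mathrm{wt}\,\varphi}\varphi(j_xu)$. Set $P(v)=p(v)m$, so that $\tau P=p$.

For an edge $vw$ and $0\le h\le1/n$, let
$$\omega(h)=2\big/\big(r_ve^{u(x)-u(x+hv)}+r_we^{u(x)-u(x+hw)}\big).$$
For $i\le q$, the coefficient of $h^i$ in $\omega$ is the weight-$i$ part of $\mathsf K_{vw}$ evaluated at $j_xu$. The derivatives of $\omega$ through order $q+1$ are at most $C(r)(1+\|u\|_{C^{q+1}})^{q+1}e^{2\|u\|}$. Taylor's theorem at order $q-\mathrm{wt}\,\varphi$ therefore gives, for every monomial,
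$$\big|(\mathsf K_{vw}m)(\varphi)-\omega(1/n)\,m(\varphi)\big|\le C(r)\,n^{-q-1}e^{3\|u\|_{C^{q+1}}}.$$
Now $\omega(1/n)$ is $e^{-u(x)}$ times the true conductance. The equation for $p$ thus implies
$$|\mathsf AP|\le C(r)\,n^{-q-1}e^{3\|u\|_{C^{q+1}}}\mathcal E_{B_\ell}(p)^{1/2}\quad\text{on }B_{\ell-1}.$$
Evaluate (5) at $\varphi$ and multiply by $n^{\mathrm{wt}\,\varphi}K^0_{0e_1}$. The term containing $T$ defines $\lambda$. □

## B GLOBAL READOUTS AND IDENTIFICATION

### B.1 Proof of Theorem 1

Write $u=H_1y$, $p=S_n(\sigma\xi+u)$ and $r=e^{-\sigma\xi}$. We have $\|u\|\le\|y\|$ and $\|u\|_{C^q}\le C_q\|y\|$. For every $C$, the function $(1+|\Psi(y)|)e^{C\|y\|}$ is bounded on $\mathcal Y$ by a multiple of $\varpi(y)$.

**Polynomial approximation.** The cosine series of $u$ defines an entire function, and $H_1$ is injective and preserves the space of constants. By the level condition, the derivatives of $u$ of positive order at any one point therefore determine $y$.

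We claim that for each $\delta>0$ there are $q$ and $Q(x,j)=\sum_{\mathrm{wt}\,\varphi\le q}c_\varphi(x)\varphi(j)$, with continuous coefficients, such that
$$|e^{u(x)}\Psi(y)-Q(x,j_xu)|\le\delta\,e^{-\|y\|}\varpi(y)\qquad\text{on }\Omega\times\mathcal Y. \tag{6}$$
In case (A), this follows from the Stone–Weierstrass theorem on $\Omega\times\mathcal Y$.

In case (B), $y\mapsto j_xu$ is injective at some finite order for each $x$. Injectivity is open in $x$, so one order works on all of $\Omega$, with a left inverse continuous in $x$. Both $\Psi(y)$ and $u(x)$ are then polynomials in $j_xu$. Truncating the series of $e^{u(x)}$ at degree $I$ leaves an error of at most $2^{-I}e^{2\|y\|}$. Taking $I$ and then $q$ large proves (6).

**Energy.** There is a flow $J$ with divergence $f_n$ and $|J_e|\le C/n$. To construct it, route $f_n$ minus its row averages along rows, and route the row averages along columns. Put $X_n^2=\sum_eJ_e^2/K_e^0$, so that $\mathbb EX_n^2\le C$. With $\mathcal E$ the energy of the whole grid,
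$$e^{-\|y\|}\mathcal E(p)\le\langle f_n,p\rangle\le X_n\mathcal E(p)^{1/2},\qquad\text{so}\qquad\mathcal E(p)^{1/2}\le e^{\|y\|}X_n. \tag{7}$$

Let $\Sigma$ be the set of cells whose centres have first coordinate in $[1/3,2/3]$. Put $I_v=K^0_{v,v+e_1}(p(v)-p(v+e_1))$. For $T\subset\Sigma$, Cauchy–Schwarz gives
$$\frac1n\sum_{v\in T}|I_v|\le e^{\|y\|}X_nG(T),\qquad G(T)^2:=\frac1{n^2}\sum_{v\in T}K^0_{v,v+e_1}. \tag{8}$$

**Conservation.** For large $n$, each of the $c_n\sim n/3$ columns of $\Sigma$ passes total flux $F$. The ratio $K_{v,v+e_1}/K^0_{v,v+e_1}$ lies between $e^{u(x_v)}$ and $e^{u(x_{v+e_1})}$. Hence
$$1=\frac1{c_nF}\sum_{v\in\Sigma}\Big(e^{u(x_v)}+O\big(n^{-1}e^{C\|y\|}\big)\Big)I_v. \tag{9}$$

**Assembly.** Fix $L>0$. Call $v\in\Sigma$ good if the patch $v+B_\ell$ lies in the grid and has $\Gamma\le L$. For large $n$, the forcing vanishes on these patches. With $\lambda_{v,\varphi}$ from Lemma 9, set
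$$\Lambda=\frac1{c_nF}\sum_{v\text{ good}}\ \sum_\varphi c_\varphi(x_v)\lambda_{v,\varphi}.$$
This vector does not depend on $y$, and $\|\Lambda\|_1\le n^{q+2}$ for large $n$.

Multiply (9) by $\Psi(y)$ and compare with $\langle\Lambda,p\rangle$. The remainder in (9), the error in (6) and the bad cells are controlled by (8). The errors from Lemma 9 are controlled by (7) and
$$\sum_{v\text{ good}}\mathcal E_{v+B_\ell}(p)^{1/2}\le n(2\ell+1)\mathcal E(p)^{1/2}.$$
We obtain
$$\sup_{y}\frac{|\langle\Lambda,p\rangle-\Psi(y)|}{\varpi(y)}\le X_n\Big[C\big(\delta+\tfrac1n\big)G(\Sigma)+C\,G(\Sigma_{\rm bad})+\frac{C_QL}{n}\Big],$$
where $C$ does not depend on $\delta$, $Q$ or $L$. Moreover,
$$\mathbb E\,G(\Sigma)^2\le C,\qquad \mathbb E\,G(\Sigma_{\rm bad})^2\le\mathbb E\big[K^0_{0e_1}\mathbf 1_{\Gamma>L}\big]+C\ell/n .$$
The resistivities on a patch have a density that does not depend on $n$. So $\Gamma$ is almost surely finite, and the last expectation tends to zero as $L\to\infty$.

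Choose $\delta$ small, then $L$ large, then $n$ large. By Cauchy–Schwarz, the expectation of the error bound is at most $\varepsilon^2$. Markov's inequality completes the proof. □

### B.2 Proof of Corollary 2

The maps $\mu\mapsto\int\Psi\,d\mu$ are continuous on the compact space $\mathcal P$ and separate its points. In case (B), continuity follows from uniform integrability, and separation holds because sub-Gaussian laws are determined by their moments.

The set of pairs at distance at least $\varepsilon$ is compact. So there are $\Psi_1,\dots,\Psi_I$ and $\delta>0$ such that
$$\max_i\Big|\int\Psi_i\,d(\mu-\mu')\Big|\le\delta\ \Longrightarrow\ W_1(\mu,\mu')<\varepsilon .$$
Apply Theorem 1 to each $\Psi_i$ with accuracy $\varepsilon'\le\varepsilon/I$ and a common exponent $\alpha'$. With probability at least $1-\varepsilon$, integration gives
$$\Big|\int\Psi_i\,d(\mu-\mu')\Big|\le n^{\alpha'}\|\bar p_\mu-\bar p_{\mu'}\|+2\varepsilon'\sup_{\mu''\in\mathcal P}\int\varpi\,d\mu''$$
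for all $i,\mu,\mu'$. Take $\varepsilon'$ small and $\alpha=\alpha'+1$. □

## C CONVERGENCE OF THE ROLLOUT

Let $\langle\cdot,\cdot\rangle_n$ and $|\cdot|_n$ denote the inner product and norm for the uniform probability measure on cells. For $1\le k<N$, BASE followed by TRD acts on the log-permeability by
$$z_{k+1}=\frac{1-t_{k+1}}{1-t_k}(z_k-H_k\hat y)+H_{k+1}\hat y. \tag{10}$$
Here $\hat y$ is the mean of the posterior, which is proportional to
$$\exp\Big(-\frac{n^2|z_k-H_ky|_n^2}{2(1-t_k)^2}\Big)\mu(dy).$$

**Lemma 10 (later steps retain the signal).** Let $Y$ take values in $\operatorname{supp}\mu$ and have a law that does not depend on $n$. If $\|z_k-(1-t_k)\xi-H_kY\|\to0$ in probability, the same holds at step $k+1$.

*Proof.* By (10), it suffices to show that $\|\hat y-Y\|\to0$ in probability. We use two facts. First,
$$\sup_{y,y'\in\mathcal Y}\frac{|\langle\xi,H_k(y-y')\rangle_n|}{1+\|y-y'\|}\to0\quad\text{in probability}.$$
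Each fixed pairing has variance $O(n^{-2})$. The uniform statement follows from a finite net and $|\xi|_n=O_P(1)$ in case (A), and from a basis in case (B).

Second, for each $\delta>0$ there is $\gamma>0$ such that, for large $n$,
$$|H_k(y-y')|_n\ge\gamma\|y-y'\|\qquad\text{whenever }y,y'\in\mathcal Y,\ \|y-y'\|\ge\delta .$$
This follows from injectivity of $H_k$, compactness and uniform convergence of Riemann sums. In case (B), compactness is applied to the unit sphere.

By the first fact, up to a term independent of $y$, and uniformly in $y$,
$$|z_k-H_ky|_n^2=|H_k(y-Y)|_n^2+o_P(1)(1+\|y-Y\|).$$
With probability tending to one, the right side is at least $\frac34\gamma^2\delta^2$ when $\|y-Y\|\ge\delta$, and at most $\frac12\gamma^2\delta^2$ when $\|y-Y\|\le\gamma\delta/2$. On that event,
$$\|\hat y-Y\|\le\delta+e^{-n^2\gamma^2\delta^2/8}\,\frac{\int\|y-Y\|\,\mu(dy)}{\mu\{y:\|y-Y\|\le\gamma\delta/2\}} .$$
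The fraction is almost surely finite, and its law does not depend on $n$. □

*Proof of Theorem 3.* After TRD, $z_1=\sigma\xi+H_1\bar y$. Iterating Lemma 10 with $Y=\bar y$ proves part 1, since $H_N$ is the identity.

Under gap recovery, the minimum in (4) is zero. Corollary 2 gives $W_1(\hat\mu,\mu)\to0$ in probability. Given $\xi$, couple $\hat Y$ optimally with $Y\sim\mu$. Then $\|\hat Y-Y\|\to0$ in probability, and iterating Lemma 10 proves part 2. □

## D EXACT IDENTIFICATION IN THE CONTINUUM

This section proves Theorem 4.

### D.1 Roughness of the prior

Choose nonzero $\psi_1,\psi_2,\psi_3\in C_c^\infty(\mathbb R^2)$ with disjoint supports. The nine functions $\partial_{ij}\psi_l$, with $i\le j$, are linearly independent and have mean zero. The field $\xi$ has stationary, self-similar increments with positive spectral density. Hence the $3\times3$ matrix
$$G_\epsilon(x)=\Big(\epsilon^{-1/2}\int\xi(x+\epsilon z)\,\partial_{ij}\psi_l(z)\,dz\Big)_{l,\ i\le j}$$
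has a nondegenerate Gaussian law that depends on neither $x$ nor $\epsilon$.

By Fatou's lemma, its least singular value exceeds $\delta$ for infinitely many $\epsilon=1/m$, with probability tending to one as $\delta\to0$. So, almost surely, that singular value has positive upper limit at every rational $x$. Fix a realization with this property that also lies in $C^{1/3}(\Omega)$.

By interior Schauder estimates, $\nabla p_y$ is bounded in $C^{1/3}_{\rm loc}(\Omega_0)$, uniformly in $y$. Since $y\mapsto p_y$ is continuous into $H^1$, the gradient is jointly continuous on $\Omega_0\times\mathcal Y$.

Fix $\varsigma=\mu-\mu'$ and write $u=H_1y$. Let $\mathcal Q$ be the algebra of polynomials in the derivatives of $u$ of positive order at $x$. Define
$$\mathcal I=\Big\{Q\in\mathcal Q:\int Q\,\nabla p_y\,d\varsigma=0\text{ on }\Omega_0\Big\}.$$

**Lemma 11 (separation of components).** If $V\in\mathcal Q^2$ and $\int V\cdot\nabla p_y\,d\varsigma=0$ on $\Omega_0$, then $V_1,V_2\in\mathcal I$.

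*Proof.* Put $T_{ij}=\int V_i\,\partial_jp_y\,d\varsigma$. Fix a rational $x\in\Omega_0$, let $\psi=\psi_l$, and set $g_y(z)=\nabla p_y(x+\epsilon z)$.

Test the hypothesis at $x+\epsilon z$ against $\Delta\psi$. Since $V$ is smooth and $g_y$ is a gradient,
$$\sum_i\int V_i(x,y)\int g_y\cdot\nabla\partial_i\psi\,dz\,d\varsigma=O(\epsilon).$$
Next test the Darcy equation against the rescaled $\partial_i\psi$. The coefficient, divided by its value at $x$, equals $1+\sigma(\xi(x+\epsilon z)-\xi(x))+O(\epsilon^{2/3})$. Also $g_y=\nabla p_y(x)+O(\epsilon^{1/3})$. Therefore
$$\int g_y\cdot\nabla\partial_i\psi\,dz=-\sigma\sum_j\partial_jp_y(x)\int\xi(x+\epsilon z)\,\partial_{ij}\psi\,dz+O(\epsilon^{2/3}).$$
Combining the two displays gives
$$G_\epsilon(x)\,(T_{11},\,T_{12}+T_{21},\,T_{22})^\top=O(\epsilon^{1/6}).$$
So the symmetric part of $T$ vanishes at rational points, and by continuity on all of $\Omega_0$.

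In particular $T_{11}=0$, so the field $(V_1,0)$ also satisfies the hypothesis. Applying the same conclusion to it gives $T_{12}=0$, and hence $T=0$. □

### D.2 Generating all statistics

Suppose the two mean pressures agree on $\Omega_0$, so that $1\in\mathcal I$. For $Q\in\mathcal Q$, the following identities hold in distributions on $\Omega_0$:
$$\operatorname{curl}(Q\nabla p_y)=\nabla^\perp Q\cdot\nabla p_y,\qquad \nabla\cdot(e^{\sigma\xi}Q\nabla p_y)=e^{\sigma\xi}(\nabla Q-Q\nabla u)\cdot\nabla p_y .$$
If $Q\in\mathcal I$, both left sides integrate to zero against $\varsigma$. Lemma 11 then puts $\partial_iQ$ and $\partial_iQ-Q\,\partial_iu$ in $\mathcal I$.

Thus $\mathcal I$ is closed under $\partial_i$ and under multiplication by $\partial_iu$. Taking commutators, it is closed under multiplication by every derivative of $u$ of positive order. Hence $\mathcal I=\mathcal Q$.

At each fixed $x$, the algebra $\mathcal Q$ separates the points of $\mathcal Y$, as shown in Appendix B.1. It is therefore dense in $C(\mathcal Y)$. For every continuous $\Psi$, it follows that
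$$\int\Psi(y)\,e^{\sigma\xi(x)+u(x)}\nabla p_y(x)\,d\varsigma=0\qquad(x\in\Omega_0).$$
Let $\chi(x_1)$ be smooth, equal to $1$ for $x_1\le1/3$ and to $0$ for $x_1\ge2/3$. Pair the last identity with $\nabla\chi$ and integrate over $\Omega_0$. Fubini's theorem applies because $\nabla p_y$ is bounded in $L^2$. By the weak equation, the spatial integral equals $\int f\chi=F$ for every $y$.

We conclude that $F\int\Psi\,d\varsigma=0$ for all continuous $\Psi$, so $\mu=\mu'$. □
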